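# The Price of Strong Learnability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schapire proved that a concept class that is weakly learnable in polynomial time is strongly learnable in polynomial time. This paper asks how much the running time must grow. We charge a learner for training and for one prediction. It reads instances by random access, and its hypothesis cannot revisit the training examples. For small $\gamma$ and $\epsilon$ and every $T\ge1/\gamma^2$, we construct an explicit class that is learnable with advantage $\gamma$ in time $O(T\log T)$, but on which every algorithm needs time $\Omega(T^2/(\gamma^4\epsilon))$ to reach error $\epsilon$. The bound uses no oracle and no unproved assumption, and it is not restricted to black-box boosters. Freund's boosting algorithm matches it in all three parameters, up to logarithmic factors.

The instances of this class are long. A second construction shows that the squaring persists when instances are short enough to be read and stored in full. In the random oracle model, assuming that learning parity with low noise is hard, passing from weak to strong learning can double the exponent of the running time, up to an additive constant.

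**Keywords.** PAC learning, weak learnability, boosting, lower bounds, fine-grained complexity.

## 1. Introduction

In the distribution-free model of learning, a *weak* learner must predict with some advantage $\gamma$ over random guessing, while a *strong* learner must reach any prescribed error $\epsilon$. Schapire (1990) showed that the two tasks are equivalent up to a polynomial in running time. The subject of this paper is that polynomial.

Schapire's time bound (his Lemma 10) contains the product of two quantities: the number of examples used by the weak learner, and the time needed to evaluate one of its hypotheses. The product arises because examples are filtered by running earlier hypotheses on them. If the weak learner takes time $T$, both quantities can be about $T$. A single boosting step then takes time $T^2$, even when $\gamma$ and $\epsilon$ are constants. Freund (1995) improved the dependence on $\gamma$, and his algorithm takes time about $T^2/(\gamma^4\epsilon)$. The product of sample size and evaluation time also appears in recent work on efficient optimal learners (Høgsgaard, 2025).

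Several other costs of boosting are well understood. These include the number of calls to the weak learner (Freund, 1995), the sample size in terms of the VC dimension of the weak hypotheses (Larsen and Ritzert, 2022), and the number of parallel rounds (Karbasi and Larsen, 2023). Such results concern procedures that must work with any weak learner, and algorithms that exploit additional structure can sometimes evade them (Alon, Gonen, Hazan and Moran, 2021; Prairie and Tan, 2026).

Closest in spirit to the present work are the results of Blanc, Hayderi, Koch and Tan (2024), which hold against all algorithms. They show that the worst-case overhead in sample size is $\Theta(1/\gamma)$. When weak learning is required only on smooth distributions, they obtain overheads of about $1/\gamma^2$ in sample size and in circuit size. All of these bounds are linear in the resources of the weak learner. They leave open the possibility that weak learning in time $T$ always implies strong learning in time $T\cdot\mathrm{poly}(1/\gamma,1/\epsilon)$.

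The main result of this paper rules that out for learners with random access to their instances. For $T\ge1/\gamma^2$, we give a class on which weak learning takes time $O(T\log T)$ and strong learning, by any method, takes time $\Omega(T^2/(\gamma^4\epsilon))$. In this model, therefore, Freund's improvement of Schapire's time bound is the last one possible, apart from logarithms. A simpler class shows that the jump can be abrupt: any error above $1/4$ is attainable in linear time, while any error below $1/4$ takes quadratic time.

Both results count the symbols that a learner must read, and both depend on its being too expensive to read a whole sample. Random access of this kind is standard in sublinear-time learning (Clarkson, Hazan and Woodruff, 2012), and Cesa-Bianchi, Mansour and Shamir (2015) prove lower bounds on the number of kernel entries that a learner must read. Birkendorf, Dichterman, Jackson, Klasner and Simon (1998) separated weak from strong learning when only a fixed number of attributes of each example may be seen. We impose no such limit, so Schapire's equivalence remains true, and only its cost is in question.

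Finally, we show that the squaring does not require long instances. In the random oracle model, and assuming the hardness of learning parity with low noise, we construct for every $k$ a class on $O(\lambda\log\lambda)$ bits with the following behavior. Advantage $\Omega(1/\lambda)$ is attainable in time $\lambda^{k+O(1)}$, but time $\lambda^{2k-1}$ does not suffice for any constant expected advantage.

## 2. Preliminaries

A *concept* is a function from a domain of *instances* to $\{-1,+1\}$. The learner calls a source $EX$, which draws an instance from an unknown distribution $D$ and labels it by the unknown target concept $c$. The learner outputs a possibly randomized *hypothesis* $h$. The *error* of $h$ is the probability that $h$ and $c$ disagree on an instance drawn from $D$.

An algorithm *learns a class to error $\epsilon$* if, for every target in the class and every $D$, its hypothesis has error at most $\epsilon$ with probability at least $3/4$. It has *advantage* $\gamma$ if it learns to error $1/2-\gamma$.

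Algorithms run on a randomized random-access machine with words of logarithmic length. An instance is a string of symbols, each fitting in a word. A call to $EX$ takes one step and returns a label and a pointer to the instance. Reading one symbol takes one step. As in Schapire's definition, a hypothesis is a string, evaluated by an algorithm that is given only that string and the new instance. The *time* of a learner is its worst-case training time plus its worst-case time for one evaluation. The notation $\tilde O$ hides factors polylogarithmic in $T$, $1/\gamma$ and $1/\epsilon$.

We compare our bounds with Freund's (1995) boosting by filtering. Given a learner with advantage $\gamma$ that uses $m$ examples, this method reaches error $\epsilon$ using $\tilde O(\gamma^{-2})$ runs of that learner and $\tilde O((m+\gamma^{-2})/(\gamma^2\epsilon))$ examples. Its remaining work is dominated by evaluating $\tilde O(\gamma^{-2})$ weak hypotheses on each example. Hence advantage $\gamma$ in time $T\ge\gamma^{-2}$ implies error $\epsilon$ in time

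$$\tilde O\!\left(\frac{T^2}{\gamma^4\epsilon}\right).\tag{1}$$

For distributions $p$ and $p'$ on a finite set, let $\mathrm{KL}(p\|p')$ be their relative entropy in nats, and put

$$H^2(p,p')=\sum_z\left(\sqrt{p(z)}-\sqrt{p'(z)}\right)^2,\qquad \Delta(p,p')=\sum_z\frac{(p(z)-p'(z))^2}{p(z)+p'(z)},$$

with $0/0=0$. We use the following standard facts. The Hellinger distance $H$ is a metric, and it is at least the total variation distance. Its square is subadditive over product distributions. Also, $H^2\le\Delta\le2H^2$ and $H^2\le\mathrm{KL}$. It follows that, for any third distribution $p_0$,

$$\Delta(p,p')\le4\,\mathrm{KL}(p_0\|p)+4\,\mathrm{KL}(p_0\|p').\tag{2}$$

## 3. The gap between strong and weak learning time

Our main result is that the bound (1) is optimal up to logarithmic factors.

THEOREM 1. There is a constant $\alpha>0$ with the following property. Let $0<\gamma\le1/30$, let $0<\epsilon\le1/40$, and let $T\ge\gamma^{-2}$ be an integer. Then there is a concept class $\boldsymbol C$ such that, in the model of Section 2:

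- $\boldsymbol C$ is learnable with advantage $\gamma$ in time $O(T\log T)$, and
- every algorithm that learns $\boldsymbol C$ to error $\epsilon$ takes time more than $\alpha T^2/(\gamma^4\epsilon)$.

The instances and concepts have length polynomial in $T/\epsilon$. Membership in the domain can be decided, and concepts can be evaluated, in polynomial time.

We first isolate the source of the factor $T^2$ in a small example. The rest of the section proves Theorem 1.

### 3.1. The basic mechanism

Let an instance be a triple $(j,u,v)$ with $j\in\{1,\dots,T\}$ and $u,v\in\{-1,+1\}^T$. For $w\in\{-1,+1\}^T$, define

$$c_w(j,u,v)=\mathrm{majority}\Big(w_j,\ \prod_i u_i,\ \prod_i v_i\Big).$$

Call an instance *split* if its two products differ. Only on split instances does the label depend on $w$, and recognizing one takes at least $T$ steps.

THEOREM 2. Let $0<\eta<1/4$ and $T\ge\eta^{-2}$. In the model of Section 2, the class $\{c_w\}$ is learnable to error $1/4+\eta$ in time $O(T/\eta^2)$. It is not learnable to error $1/4-\eta$ in time $\eta T^2$.

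**Proof.** Draw $m=\lceil16T/\eta^2\rceil$ examples, and read only their indices and labels. On a new instance, compute both products, and output their common value if they agree. Otherwise, output the label of a random training example with the same index, or a fair coin if there is none.

Let $D_j$ be the probability of index $j$, and let $p_j$ be the probability of label $w_j$ given that index. Let $\hat p_j$ be the probability that the hypothesis answers $w_j$ on a split instance with index $j$. Every such instance has label $w_j$, so the error given $j$ is at most
$$p_j(1-\hat p_j)\le1/4+|p_j-\hat p_j|.$$
If $n_j$ examples have index $j$, then $\mathrm E|p_j-\hat p_j|\le\mathrm E[(n_j+1)^{-1/2}]\le(mD_j)^{-1/2}$. Hence $\sum_jD_j|p_j-\hat p_j|$ has mean at most $\sqrt{T/m}\le\eta/4$. Markov's inequality gives the first claim.

For the second claim, choose $w$ uniformly. Generate an example by choosing $j$ and the label $y$ uniformly. If $y=w_j$, choose $(u,v)$ uniformly among split pairs. Otherwise, choose it uniformly among pairs with both products equal to $y$. In either case, any $T-1$ symbols of $(u,v)$ are independent and uniform.

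Reveal $w_j$ to the learner as soon as it reads $T$ symbols of $(u,v)$ in an example with index $j$. In time $\eta T^2$, at most $\eta T$ coordinates are revealed. Given the learner's view, the others remain independent and uniform.

Let $e_j$ be the error of the hypothesis on split instances with index $j$. These instances have total probability $1/(2T)$. For unrevealed $j$, the $e_j$ are independent with mean $1/2$. They therefore contribute to the error an amount with mean at least $(1-\eta)/4$ and variance at most $1/(16T)$. By Chebyshev's inequality, the error exceeds $1/4-\eta$ with probability at least $3/4$. ■

This example has $T$ independent subproblems, and each needs one useful example at a cost of $T$. To prove Theorem 1, we will arrange that each subproblem needs about $1/\gamma^2$ useful examples, and that finding one costs about $T/(\gamma^2\epsilon)$. A constant number of unscreened examples per subproblem must still suffice for advantage $\gamma$.

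### 3.2. The concept class

Put

$$B=\lfloor1/(4\gamma)\rfloor,\qquad M=\lceil T^2/(\gamma^4\epsilon)\rceil,\qquad N=TM.$$

Divide the *identifiers* $1,\dots,N$ into $T$ consecutive *blocks* of size $M$. A *world* consists of a label $y_i\in\{-1,+1\}$ for each identifier and an integer $K(i,j)\in[-B,B]$ for each ordered pair in a common block. We require

$$K(i,j)+K(j,i)=2y_iy_j.\tag{3}$$

In particular, $K(i,i)=1$. If $i$ and $j$ are drawn independently from the same distribution on a block, then by symmetry

$$\mathrm E[y_iy_jK(i,j)]=1.\tag{4}$$

Thus $y_jK(i,j)/B$ is a weak prediction of $y_i$, whatever the distribution. This exchange of training and test points follows the idea of the one-inclusion strategy of Haussler, Littlestone and Warmuth (1994).

A concept must also label instances that come from worlds other than its own. We therefore give each world names that are quick to compare but slow to decode. The encoding is a form of Shamir's (1979) secret sharing. Its role resembles that of the cheat sheets of Aaronson, Ben-David and Kothari (2016), which make partial functions total.

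A world is a list of $L=N+TM^2$ integers. Let $q$ be the least prime with $q\ge2(M+L)$, and regard these integers as elements of the field $\mathbb F_q$. A *tag* for the world is the table of all $q$ values of a polynomial of degree less than $M+L$ whose top $L$ coefficients are this list. The lowest $M$ coefficients are arbitrary. Tags have two properties:

- Distinct tags differ in at least half of their positions.
- If the lowest $M$ coefficients are uniformly random, then any $M$ symbols of the tag are independent and uniform, whatever the world.

An *instance* consists of a tag, an identifier $i$, and, for each $j$ in the block of $i$, a list of $T$ field elements with sum $K(i,j)$. Here $K$ belongs to the world named by the tag. We call these $T$ elements the *shares* of $K(i,j)$. The domain is the set of all such instances.

The class $\boldsymbol C$ has one concept $c_t$ for each tag $t$. An instance with tag $t$ is *native* to $c_t$, and receives the label $y_i$ of its identifier in that world. Every other instance is *foreign*, and receives the label $-1$. The final assertions of Theorem 1 follow by polynomial interpolation.

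### 3.3. A weak learning algorithm

The weak learner is shown in Figure 1. It is given the parameters $T$, $B$, $M$ and $q$, and uses $m=160T$.

```
Training:
  draw 11 examples; if none is positive, return the constant -1
  choose ceil(log2(20m)) tag positions independently and uniformly
  record the symbols of the first positive example at these positions
    (an instance "passes" if its tag has the same symbols there)
  draw m further examples
  store, by block, the identifier and label of each one that passes

Prediction on an instance with identifier i:
  if the instance does not pass, return -1
  if nothing is stored for the block of i, return a fair coin
  choose a stored example (j, y_j) of that block uniformly
  add up T shares to obtain K(i,j)
  return a random sign with mean y_j K(i,j) / B
```

*Figure 1.* A weak learner for $\boldsymbol C$.

LEMMA 1. The algorithm of Figure 1 has advantage $\gamma$ and takes time $O(T\log T)$.

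**Proof.** The time bound is immediate. We will discard five events, each of probability at most $1/20$.

If positive instances have mass less than $1/4$, the constant $-1$ is an acceptable output. Otherwise, it is returned with probability at most $(3/4)^{11}<1/20$. Suppose from now on that a positive example is found. It is native, so all native instances pass.

A fixed foreign instance passes with probability at most $1/(20m)$. We discard the event that some foreign example among the $m$ passes. By Markov's inequality, and since $8B\le m$, we may also discard the event that the passing foreign instances have mass more than $1/(8B)$.

Let $D_b$ be the mass of native instances in block $b$, and put $\omega=\sum_bD_b$. Let $n_b$ count the native examples of block $b$ among the $m$. The total mass of blocks with $n_b=0$ has mean
$$\sum_bD_b(1-D_b)^m\le T/m.$$
We discard the event that this mass exceeds $1/8$.

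For $j$ in block $b$, put $\psi(j)=\mathrm E_i[y_iy_jK(i,j)]$, where $i$ is the identifier of an instance drawn from $D$ conditioned on being native and in block $b$. When $n_b>0$, let $X_b$ be the average of $\psi$ over the $n_b$ examples. Given the counts, the $X_b$ are independent. Each has mean $1$, by Equation (4), and variance at most $B^2/n_b$. Moreover,
$$\mathrm E[\mathbf 1_{n_b>0}/n_b]\le\mathrm E[2/(n_b+1)]\le2/(mD_b).$$
Consequently, $F=\sum_{b:n_b>0}D_b(X_b-1)$ satisfies $\mathrm E F^2\le2B^2/m$. Since $16B^2\le T$, we have $\Pr[|F|>1/8]\le128B^2/m\le1/20$. This is the fifth discarded event.

Outside these events, the correlation of the hypothesis with the target is at least

$$(1-\omega)-\frac2{8B}+\frac1B\sum_{b:n_b>0}D_bX_b\ \ge\ (1-\omega)+\frac{\omega-1/2}{B}\ \ge\ \frac1{2B}\ \ge\ 2\gamma.$$

Its error is therefore at most $1/2-\gamma$. ■

### 3.4. A hard choice of target

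Equation (4) controls only an average over rows of $K$. We will choose a world in which a fraction $\Theta(\epsilon)$ of the rows, taken by themselves, say nothing about their own labels.

Put $R=\lfloor(B-3)/2\rfloor$. Then $R\ge2$ and $R\ge1/(24\gamma)$. Put $\beta=432/R^2$, so that $\beta=O(\gamma^2)$.

LEMMA 2. There are distributions $f_{-1},f_0,f_1$ on the integers in $[-R-1,R+1]$ such that $f_a$ is symmetric about $a$, $f_{-1}(z)=f_1(-z)$, and $\mathrm{KL}(f_0\|f_{\pm1})\le\beta$.

**Proof.** Let $u(z)=\max(R-|z|,0)$ and $v(z)=\max(R+1-|z-1|,0)$. Using the Euclidean norm, define $f_0=u^2/\|u\|^2$ and $f_1=v^2/\|v\|^2$. Define $f_{-1}$ by reflection.

We have $u\le v\le u+2$, and $v$ is supported on $2R+1$ points. Also, $\|u\|^2=R(2R^2+1)/3$, and $\|v\|^2$ is the same expression at $R+1$. Hence $\|v\|^2\le4\|u\|^2$, which gives $f_0\le4f_1$. Furthermore,

$$H^2(f_0,f_1)\le\frac{4\|u-v\|^2}{\|v\|^2}\le\frac{24(2R+1)}{(R+1)^3}\le\frac{48}{R^2}.$$

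Finally, $\mathrm{KL}(f_0\|f_1)\le\sum_z(f_0-f_1)^2/f_1\le9H^2(f_0,f_1)$, where the last step uses $f_0\le4f_1$. ■

Let $\theta=10\epsilon\le1/4$. Independently for each identifier $j$, choose a uniform label $y_j$ and an independent *type* $\mu_j$. The type is $1$ with probability $\theta$, is $-1$ with probability $\theta$, and is $0$ otherwise. For each ordered pair $i\ne j$ in a common block, draw $Z(i,j)$ from $f_{\mu_j}$, independently given the types. Set

$$K(i,j)=y_iy_j\big(1+Z(i,j)-Z(j,i)\big),\qquad K(i,i)=1.\tag{5}$$

Equation (3) holds, and $|K(i,j)|\le2R+3\le B$, so this is a world. Choose a uniformly random tag $t$ for it. The target is $c_t$, and $D$ is uniform on its native instances. Thus each example has a uniform identifier and fresh random shares.

### 3.5. Analysis

Fix a learner with time $Q\le M$. Consider the experiment in which the target is chosen as above, the learner is trained, and its hypothesis is evaluated once on a fresh instance. Let $x$ be the identifier of that instance.

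At most $M$ tag symbols are read in the whole experiment. We may therefore replace the tag by an independent uniform string, without changing the joint distribution of the world, the types, $x$ and the prediction.

Similarly, any $T-1$ shares of an entry are independent and uniform. Training can thus be simulated by inspecting the world only on the following occasions:

- When an example with identifier $i$ is drawn, inspect $y_i$.
- When the last unread share of $K(i,j)$ in some example is read, with $j\ne i$, inspect $y_j$, $Z(i,j)$ and $Z(j,i)$.

Call an identifier *touched* if its label is inspected. At most $Q$ identifiers are touched, and both arguments of every inspected $Z(i,j)$ are touched. If $k_j$ counts the inspected variables $Z(\cdot,j)$, then

$$\sum_jk_j\le2Q/T.\tag{6}$$

Fix all the randomness of this simulation that is independent of the world, including the identifiers of the training examples. The bounds below hold for every such choice. Let $\tau$ be the sequence of inspected values.

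As a function of the types, the likelihood of $\tau$ is a product with one factor for each $\mu_j$. Hence the types are independent given $\tau$. Write $p_j^+$, $p_j^0$ and $p_j^-$ for the posterior probabilities of the three values of $\mu_j$, and define

$$I_j=\frac{(p_j^+-p_j^-)^2}{p_j^++p_j^-}.$$

The next lemma shows that training increases these quantities slowly. The one after it shows that they control the quality of prediction on identifiers of type $1$.

LEMMA 3. $\ \mathrm E\sum_jI_j\le32\,\theta\beta Q/T$.

**Proof.** Fix $j$, and let $P_a$ be the distribution of $\tau$ given $\mu_j=a$. Bayes' rule gives $p_j^\pm=\theta P_{\pm1}(\tau)/\Pr[\tau]$. Therefore
$$\mathrm E I_j=\theta\,\Delta(P_1,P_{-1}).$$

We use the chain rule for relative entropy, as in lower bounds for bandit problems (Auer, Cesa-Bianchi, Freund and Schapire, 2002). Condition on all the other types. Changing $\mu_j$ from $0$ to $\pm1$ affects only inspections of the variables $Z(\cdot,j)$, and each contributes at most $\beta$. Averaging over the other types and using convexity, we obtain

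$$\mathrm{KL}(P_0\|P_{\pm1})\le\beta\,\mathrm E[k_j\mid\mu_j=0]\le2\beta\,\mathrm E k_j.$$

The last step uses $\Pr[\mu_j=0]\ge1/2$. By inequality (2), $\mathrm E I_j\le16\theta\beta\,\mathrm E k_j$. Now sum over $j$ and apply inequality (6). ■

LEMMA 4. The probability that $\mu_x=1$ and the prediction is wrong is at least

$$\frac\theta2\left(1-\frac QN-\frac{16\beta\sqrt{\theta Q}}T\right).$$

**Proof.** The identifier $x$ is uniform and independent of $\tau$, so it is touched with probability at most $Q/N$. Condition on $\tau$ and on an untouched $x$. Then $\mu_x=1$ with probability $\theta$. Condition on this event as well. The label $y_x$ is still uniform, and no $Z(x,j)$ or $Z(j,x)$ has been inspected.

We allow the hypothesis to see the whole row $K(x,\cdot)$. For $j\ne x$ in the block of $x$, put $s_j=y_xZ(x,j)$. By Equation (5),

$$K(x,j)=y_j\big(s_j-y_x(Z(j,x)-1)\big).$$

The variables $Z(j,x)-1$ are independent and symmetric about zero, because $\mu_x=1$. Multiplying them by $y_x$ thus gives noise that is independent of $y_x$ and of the $s_j$. So the row and its shares can be generated from the $s_j$ without further knowledge of $y_x$.

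Given $y_x=y$, the $s_j$ are independent, with distributions

$$g_j^y=p_j^0f_0+p_j^+f_y+p_j^-f_{-y}.$$

These satisfy
$$g_j^{1}-g_j^{-1}=(p_j^+-p_j^-)(f_1-f_{-1}),\qquad g_j^{1}+g_j^{-1}\ge(p_j^++p_j^-)(f_1+f_{-1}).$$
By inequality (2) and Lemma 2,

$$H^2(g_j^{1},g_j^{-1})\le\Delta(g_j^{1},g_j^{-1})\le I_j\,\Delta(f_1,f_{-1})\le8\beta I_j.$$

Define $d\ge0$ by $d^2=8\beta\sum_jI_j$, where the sum is over the block of $x$. The two possible distributions of $(s_j)$ are within total variation distance $d$. Any prediction of $y_x$ is therefore wrong with probability at least $(1-d)/2$.

Now remove the conditioning. The block of $x$ is uniform among the $T$ blocks and independent of $\tau$. Lemma 3 gives $\mathrm E d^2\le256\,\theta\beta^2Q/T^2$, and hence $\mathrm E d\le16\beta\sqrt{\theta Q}/T$. The stated bound follows. ■

**Proof of Theorem 1.** Lemma 1 proves the first claim. For the second, suppose that a learner reaches error $\epsilon$ in time $Q\le\alpha T^2/(\gamma^4\epsilon)$.

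Given the target and the types, the learner fails with probability at most $1/4$. A successful run has error at most $\epsilon$, and the expected fraction of identifiers of type $1$ is $\theta$. The probability in Lemma 4 is therefore at most $\epsilon+\theta/4=0.35\,\theta$.

On the other hand, $\beta=O(\gamma^2)$ and $\theta=10\epsilon$. For a sufficiently small absolute constant $\alpha$, we thus have $Q\le M$, $Q/N\le0.1$ and $16\beta\sqrt{\theta Q}/T\le0.1$. Lemma 4 then bounds the same probability below by $0.4\,\theta$, a contradiction. ■

The proof charges only for examples drawn and symbols read, so it also applies to nonuniform learners whose other computation is free. Note too that a single positive example determines the target. The difficulty is entirely one of time.

## 4. A separation for short instances

When instances are short, a learner can store its sample and postpone the work until prediction time. It need then solve only the subproblem containing the test instance. To prevent this, we make every useful prediction depend on a key that is spread over all the subproblems. The idea of spreading a key over examples is due to Decatur, Goldreich and Ron (1999); see also Servedio (2000).

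Let $\lambda$ range over powers of $4$. We use the following low-noise form of the assumption that *learning parity with noise* is hard (Blum, Furst, Kearns and Lipton, 1993; Alekhnovich, 2003).

**LPN assumption.** Let $s\in\mathbb F_2^\lambda$ be uniform. Suppose a probabilistic polynomial-time algorithm receives polynomially many pairs $(a,\langle a,s\rangle+e)$, with independent uniform vectors $a$ and independent bits $e$ equal to $1$ with probability $\lambda^{-1/2}$. Then it finds $s$ with only negligible probability.

In the *random oracle model*, the concepts and all algorithms have access to the same uniformly random function, at a cost of one step per query.

THEOREM 3. Assume LPN. There is an absolute constant $C$ such that, for every integer $k\ge1$, the following holds in the random oracle model. For all large $\lambda$ there is a class of concepts $c_\kappa$, indexed by $\kappa\in\{0,1\}^\lambda$ and defined on all of $\{0,1\}^n$ with $n=O(\lambda\log\lambda)$, such that:

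- with probability at least $1-2^{-\lambda}$ over the oracle, the class is learnable with advantage $\Omega(1/\lambda)$ in time $O(\lambda^{k+C})$, and
- there are distributions $D_\kappa$ on which every uniform learner with time at most $\lambda^{2k-1}$ has expected error at least $1/2-o(1)$.

The expectation is over the oracle, a uniform $\kappa$, and the run of the learner. Constant factors may depend on $k$.

By the bound (1), any constant error is attainable in time $\lambda^{2k+O(1)}$. The factor $2$ in the exponent is therefore exact.

### 4.1. The construction

Put $T=\lambda^k$, $\ell=3\log_2T$ and $r=\ell+2$. Identifiers are now $\ell$-bit strings. A *prefix* is a string of length less than $\ell$, so each identifier has $\ell$ prefixes. Let $\mathbb F$ be the field with $2^\lambda$ elements. We identify keys with elements of $\mathbb F$, and prefixes with distinct nonzero elements.

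Divide the oracle into four independent parts.

1. The first assigns a uniform binary $r\times\lambda$ matrix $A_i$ to each identifier $i$.
2. The second gives strings $\mathrm{Work}(i,1),\dots,\mathrm{Work}(i,T)$. Their bitwise sum is parsed into a uniform sign $f(i)$ and a noise vector $e(i,\sigma)\in\mathbb F_2^r$ for each prefix $\sigma$ of $i$. Each noise bit is the product of its own $\frac12\log_2\lambda$ bits of the sum. Thus the noise bits are independent, with rate $\lambda^{-1/2}$.
3. The third, $\mathrm{Key}(\kappa,\cdot)$, supplies a sign $g(i)$ for each identifier and a secret $s_\sigma\in\mathbb F_2^\lambda$ for each prefix. It also supplies the nonconstant coefficients of a polynomial $P$ over $\mathbb F$ of degree less than $T$, with $P(0)=\kappa$.
4. The fourth gives field elements $\mathrm{Pad}(\sigma,s)$.

An instance consists of an identifier $i$ and a pair $(b_\sigma,d_\sigma)\in\mathbb F_2^r\times\mathbb F$ for each prefix $\sigma$ of $i$. The instance is *canonical* for $\kappa$ if, for all these prefixes,

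$$b_\sigma=A_is_\sigma+e(i,\sigma),\qquad d_\sigma=P(\sigma)+\mathrm{Pad}(\sigma,s_\sigma).$$

Call $i$ *clean* if all its noise vectors are zero. If $i$ is not clean, $c_\kappa$ gives the instance the label $f(i)$. If $i$ is clean, the label is $g(i)$ for the canonical instance and $-1$ for all others. Given $\kappa$, the label can be computed in time $T\lambda^{O(1)}$.

The distribution $D_\kappa$ is uniform on canonical instances.

### 4.2. Weak learning

LEMMA 5. The first claim of Theorem 3 holds.

**Proof.** The probability that some nonzero vector is annihilated by the matrices of $\lambda$ distinct identifiers is at most $2^{\ell\lambda}2^\lambda2^{-r\lambda}=2^{-\lambda}$. Assume that this does not happen. Fix any key and any distribution $D$.

Draw $m=400\lambda T$ examples and form three hypotheses. The first, $h_1$, predicts $f(i)$ if $i$ is not clean, and tosses a coin otherwise. The second, $h_2$, is positive exactly on the positive instances in the sample.

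To form $h_3$, keep one positive example for each identifier that has one, and sort these examples by identifier. Cut the first $3\lambda T$ into $3T$ consecutive groups of size $\lambda$. For each group, do the following:

- Find the longest common prefix $\sigma$ of its identifiers.
- Solve for $s$ the equations $A_is=b_\sigma$ supplied by its members, taking $s=0$ if they are inconsistent.
- Using its first member, record the point $(\sigma,\ d_\sigma-\mathrm{Pad}(\sigma,s))$.

A group with longest common prefix $\sigma$ has an identifier beginning with $\sigma0$ and another beginning with $\sigma1$. Two disjoint intervals of the sorted list cannot both have this property. Hence the recorded prefixes are distinct.

Use Reed–Solomon decoding to find a polynomial of degree less than $T$ that misses at most $T$ of the $3T$ points. There is at most one, and it can be found with $T\cdot\mathrm{polylog}\,T$ field operations (Gao, 2003). Let $h_3$ be the concept whose key is its constant term. If there are too few identifiers or decoding fails, put $h_3=h_2$.

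Let $\xi$ be the mass of instances whose identifiers are not clean. Let $\nu$ be the expected number of distinct positive instances in the sample. There are three cases.

First, if $\xi\ge10^{-4}/\lambda$, then $h_1$ has advantage $\xi/2=\Omega(1/\lambda)$.

Second, suppose that $\nu\le m/50$. Since $p(1-p)^m\le(1-(1-p)^m)/m$ for $p\in[0,1]$, the expected error of $h_2$ is at most $\nu/m\le1/50$. Its error is thus at most $1/4$ with probability at least $0.9$.

In the remaining case, $\xi m<T/25$ and $\nu>8\lambda T$. The number of distinct positive instances is a sum of negatively correlated indicators, so its variance is at most $\nu$. By the inequalities of Chebyshev and Markov, with probability at least $0.9$ there are at least $4\lambda T$ distinct positive instances and at most $T$ examples that are not clean. Clean positive instances are canonical, so distinct ones have distinct identifiers. Hence all $3T$ groups are formed, and at least $2T$ of them are entirely clean. Each of these recovers $s_\sigma$ and records $(\sigma,P(\sigma))$. It follows that $h_3=c_\kappa$.

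In every case, one hypothesis has advantage $\Omega(1/\lambda)$ with probability at least $0.9$. Testing all three on $O(\lambda^2)$ fresh examples selects one with advantage $\Omega(1/\lambda)$, with overall probability at least $3/4$. The total time is $T\lambda^{O(1)}$, with an exponent independent of $k$. ■

### 4.3. Analysis

LEMMA 6. The second claim of Theorem 3 holds.

**Proof.** Regard training and one prediction as a single computation of at most $Q=T^2/\lambda$ steps.

First modify the experiment by choosing the signs $g(i)$, the secrets $s_\sigma$ and the nonconstant coefficients of $P$ independently of the oracle. The two experiments can be coupled to agree until the learner queries $\mathrm{Key}(\kappa,\cdot)$. Call this event $E_1$. We work in the modified experiment.

Say that $i$ is *opened* once all $T$ strings $\mathrm{Work}(i,\cdot)$ have been queried. Say that a prefix is *exposed* once some identifier extending it is opened. At most $\ell Q/T$ prefixes are exposed, and this is less than $T$ for large $\lambda$. Let $E_2$ be the event that the learner queries $\mathrm{Pad}(\sigma,s_\sigma)$ for some $\sigma$ that is not yet exposed.

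We claim that $E_2$ has negligible probability. Given an LPN challenge, guess $\sigma$ uniformly among the fewer than $2^\ell=T^3$ prefixes. Use $r$ challenge samples to define $A_i$ and $b_\sigma$ for each identifier $i$ extending $\sigma$. Choose uniformly the labels of these identifiers, the value $d_\sigma$, the answers to their Work queries, and the answers of $\mathrm{Pad}(\sigma,\cdot)$. Generate everything else as prescribed. Stop before answering a query that would expose $\sigma$.

The true labels are uniform and independent of the noise, and any $T-1$ of the strings $\mathrm{Work}(i,\cdot)$ are independent of their total. The simulation is therefore exact until $\sigma$ is exposed or $\mathrm{Pad}(\sigma,s_\sigma)$ is queried. Output the second argument of a random query to $\mathrm{Pad}(\sigma,\cdot)$. This polynomial-time procedure finds the LPN secret with probability at least $\Pr[E_2]/(T^3Q)$, which proves the claim.

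Next consider an experiment in which every $d_\sigma$ is chosen uniformly, and $\mathrm{Pad}(\sigma,s_\sigma)$ is set to $d_\sigma-P(\sigma)$ only when $\sigma$ becomes exposed. It agrees with the modified experiment until $E_2$ occurs. In it, the learner's view depends on $P$ only through at most $T-1$ values at nonzero points. Even when the points are chosen adaptively, these values are independent of $P(0)=\kappa$. Consequently,

$$\Pr[E_1]\le\Pr[E_2]+Q2^{-\lambda}=o(1).$$

Finally, in the modified experiment, the test identifier fails to be clean with probability at most $\ell r/\sqrt\lambda=o(1)$. It occurs among the training examples with probability at most $Q/T^3=o(1)$. In all other cases, its label is a sign $g(i)$ independent of the learner's view. The prediction is thus wrong with probability at least $1/2-o(1)$. Since $\Pr[E_1]=o(1)$, the same holds in the original experiment. ■

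Lemmas 5 and 6 together prove Theorem 3.

## 5. Conclusions and open problems

For learners with random access to their instances, and for $T\ge1/\gamma^2$, the worst-case time needed to pass from weak to strong learning is $T^2/(\gamma^4\epsilon)$, up to logarithmic factors. The product of sample size and evaluation time in Schapire's analysis is thus a cost that some classes impose on every algorithm. The exact logarithmic factors remain open.

For short instances, we have proved only the doubling of the exponent, and only with a random oracle and the LPN assumption. Some assumption against batch computation appears to be needed. If every program with running time $T$ could be run on $T$ short inputs in far fewer than $T^2$ steps, then filtering could be accelerated in the same way. Can the oracle be replaced by a standard hypothesis of this kind? Does the full factor $1/(\gamma^4\epsilon)$ persist for short instances?

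Finally, our classes were designed for the purpose. It would be interesting to find a familiar class for which a modest accuracy is attainable in nearly linear time, while a slightly better one takes quadratic time.
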